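# An elementary approach to the limiting normal cone of a complementarity set in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be open and bounded, and consider the complementarity set of the non-negative functions in $H_0^1(\Omega)$. Harder and Wachsmuth proved that its limiting normal cone and the cone of weak stationarity have the same elements in $L^p(\Omega)\times H_0^1(\Omega)$, whenever $p\in(1,2)$ and $L^p(\Omega)\hookrightarrow H^{-1}(\Omega)$. We give a short proof which replaces homogenization theory by one separation argument and one integration by parts. Together with a converse estimate, the construction also determines the entire limiting normal cone. At the origin, this cone is strictly smaller than the cone of weak stationarity.

**Keywords:** limiting normal cone, complementarity, weak stationarity, obstacle problem, truncation

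**MSC:** 49J53, 49J40

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be open and bounded, with $d\ge2$. This note is concerned with the limiting normal cone $\mathcal N_{\mathbb K}$ of
$$\mathbb K:=\{(y,\lambda)\in H_0^1(\Omega)\times H^{-1}(\Omega): y\ge0,\ \lambda\le0,\ \langle\lambda,y\rangle=0\}.$$
A function $y$ solves the obstacle problem with zero obstacle and load $u$ exactly if $(y,\Delta y+u)\in\mathbb K$. For this reason, $\mathcal N_{\mathbb K}$ enters the optimality conditions for the control of the obstacle problem, see [Outrata, Jarušek, Stará, 2011; Hintermüller, Mordukhovich, Surowiec, 2014; Wachsmuth, 2016]. One would like to know whether these conditions say more than weak stationarity, which corresponds to an explicit cone $\mathcal N_{\mathbb K}^{\rm weak}\supset\mathcal N_{\mathbb K}$.

The main result of [Harder, Wachsmuth, 2017], Theorem 4.9 there, gives a negative answer for multipliers $(\nu,w)\in L^p(\Omega)\times H_0^1(\Omega)$, where $p\in(1,2)$ and $L^p(\Omega)\hookrightarrow H^{-1}(\Omega)$. The proof perforates $\Omega$ by balls whose radii are adapted to $\nu$ and verifies the hypotheses of a variant of the homogenization theorem of [Cioranescu, Murat, 1997]. General base points are then reached by approximating quasi-open sets and selecting a diagonal sequence. The cone is also studied in [Harder, 2021]. Related generalized derivatives of the obstacle problem are described in [Rauls, Wachsmuth, 2018] by means of capacitary measures and $\gamma$-convergence. Our comparisons and statement numbers refer to the 2017 preprint.

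We reprove this theorem in full generality, as Theorem 4.2 below. The Hahn–Banach theorem provides a potential $U\ge0$ which has finitely many poles and is small in $L^1(\Omega)$. We shrink $w$ towards zero by the amount $U$. This opens a hole around each pole, and integration by parts moves $\nu$ into the holes. No radii have to be calibrated, and a single energy inequality gives all the convergences. Neither homogenization, polyhedricity nor a diagonal argument is needed. Capacities serve only to read the definition of $\mathcal N_{\mathbb K}^{\rm weak}$.

Several ingredients are borrowed. The plan of placing $\nu$ on holes where $w$ vanishes, and of shifting the base point slightly to obtain a Fréchet normal, is due to [Harder, Wachsmuth, 2017]. Our radial potential appears in the proof of the mean value theorem in [Caffarelli, 1998], see also [Blank, Hao, 2015]; a bounded version occurs in [Harder, Wachsmuth, 2017, Lemma A.1]. Energy estimates for truncations are a standard tool for equations with measure data, cf. [Boccardo, Gallouët, 1989].

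Section 2 fixes the notation and provides a supply of Fréchet normals. Section 3 contains the two lemmas on potentials, and Section 4 proves the theorem. Section 5 is a supplement which the proof does not use. There we characterize $\mathcal N_{\mathbb K}$ without any integrability assumption and show $\mathcal N_{\mathbb K}(0,0)\ne\mathcal N_{\mathbb K}^{\rm weak}(0,0)$. Both questions are left open in [Harder, Wachsmuth, 2017, Section 6].

## 2. Preliminaries

We equip $H_0^1(\Omega)$ with the inner product $(u,v):=\int\nabla u\cdot\nabla v=\langle-\Delta u,v\rangle$. Its norm and the dual norm are both written $\|\cdot\|$. Unless indicated otherwise, integrals are Lebesgue integrals over $\Omega$. We set $K:=\{y\in H_0^1(\Omega):y\ge0\}$ and $v^\pm:=\max(\pm v,0)$. The inequality $\lambda\le0$ means $\langle\lambda,y\rangle\le0$ for all $y\in K$.

We use the usual rules for truncations, see [Kinderlehrer, Stampacchia, 1980, Chapter II]. The operations $\min$ and $\max$ are continuous on $H_0^1(\Omega)$, we have $\nabla u=\nabla v$ a.e. on $\{u=v\}$, and $\min(g,n)\to g$ in $H_0^1(\Omega)$ for $g\in K$.

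Two properties of $\mathbb K$ follow at once from its definition. For $(y,\lambda),(y',\lambda')\in\mathbb K$, $z\in H_0^1(\Omega)$ and $c\geq 0$,
$$0\le z\le cy\quad\Longrightarrow\quad(z,\lambda)\in\mathbb K,\tag{2.1}$$
$$\langle\lambda'-\lambda,y'-y\rangle\ge0.\tag{2.2}$$

### 2.1. The cone of weak stationarity

Functions in $H_0^1(\Omega)$ are identified with their quasi-continuous representatives, and "q.e." means "up to a set of capacity zero". What holds q.e. also holds a.e. Every $\lambda\le0$ in $H^{-1}(\Omega)$ is a non-positive Radon measure, every $v\in H_0^1(\Omega)$ is integrable with respect to it, and $\langle\lambda,v\rangle=\int v\,\mathrm d\lambda$, see [Bonnans, Shapiro, 2000, pp. 564–565]. The fine support of $\lambda$ is characterized by the first equivalence in
$$w=0\text{ q.e. on }\operatorname{f-supp}(\lambda)\iff\langle\lambda,|w|\rangle=0\iff\langle\lambda,\varphi w\rangle=0\quad\forall\varphi\in C_c^\infty(\Omega),\tag{2.3}$$
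where $w\in H_0^1(\Omega)$, see [Wachsmuth, 2014, Appendix A] or [Rauls, Wachsmuth, 2018, Lemma 2.5]. The second equivalence holds because both conditions say that the measure $w\,\mathrm d\lambda$ is zero.

For $(\bar y,\bar\lambda)\in\mathbb K$, put $\mathcal A:=\{\bar y=0\}$ and $\mathcal A_s:=\operatorname{f-supp}(\bar\lambda)$. The cone of weak stationarity is
$$\mathcal N_{\mathbb K}^{\rm weak}(\bar y,\bar\lambda):=\{z\in H_0^1(\Omega):z=0\text{ q.e. on }\mathcal A\}^\circ\times\{w\in H_0^1(\Omega):w=0\text{ q.e. on }\mathcal A_s\}.$$
The first factor is the polar of a subspace, that is, its annihilator.

### 2.2. Fréchet and limiting normals

A pair $(\nu,w)\in H^{-1}(\Omega)\times H_0^1(\Omega)$ lies in the Fréchet normal cone $\widehat{\mathcal N}_{\mathbb K}(y,\lambda)$ if
$$\langle\nu,y'-y\rangle+\langle\lambda'-\lambda,w\rangle\le o\big(\|y'-y\|+\|\lambda'-\lambda\|\big)\qquad\text{as }\mathbb K\ni(y',\lambda')\to(y,\lambda).$$
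It lies in the limiting normal cone $\mathcal N_{\mathbb K}(\bar y,\bar\lambda)$ if there are sequences with
$$\mathbb K\ni(y_n,\lambda_n)\to(\bar y,\bar\lambda),\qquad\widehat{\mathcal N}_{\mathbb K}(y_n,\lambda_n)\ni(\nu_n,w_n)\rightharpoonup(\nu,w).\tag{2.4}$$

The first lemma produces a Fréchet normal whenever $\nu$ lives on a set where $y$ and $w$ vanish.

**Lemma 2.1.** Let $(y,\lambda)\in\mathbb K$ and $w\in H_0^1(\Omega)$ satisfy $\langle\lambda,|w|\rangle=0$. Let $E\subset\Omega$ be measurable with $y=w=0$ a.e. on $E$. Suppose that $\nu\in H^{-1}(\Omega)$ annihilates all $z\in H_0^1(\Omega)$ which vanish a.e. on $E$. Then, for every $t>0$,
$$(\hat y,\hat\lambda):=(y+t|w|,\lambda-t\chi_E)\in\mathbb K\qquad\text{and}\qquad(\nu,w)\in\widehat{\mathcal N}_{\mathbb K}(\hat y,\hat\lambda).$$

*Proof.* By assumption, $(\hat y,\lambda)$ and $(\hat y,\hat\lambda)$ belong to $\mathbb K$. By (2.1), so does $(\hat y+tw,\hat\lambda)$. Take $(y_k,\lambda_k)\in\mathbb K$ with $0<\delta_k:=\|y_k-\hat y\|+\|\lambda_k-\hat\lambda\|\to0$. Comparing $(y_k,\lambda_k)$ with $(\hat y+tw,\hat\lambda)$ and with $(\hat y,\lambda)$ in (2.2) gives
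$$t\langle\lambda_k-\hat\lambda,w\rangle\le\delta_k^2\qquad\text{and}\qquad t\int_E(y_k-\hat y)\le\delta_k^2.$$
On $E$ we have $y_k-\hat y=y_k\ge0$. Hence every weak cluster point of the bounded sequence $(y_k-\hat y)/\delta_k$ vanishes a.e. on $E$, and so $\langle\nu,y_k-\hat y\rangle=o(\delta_k)$. Together with the first inequality, this is the claim. ∎

## 3. Potentials with poles

For a ball $B=B_r(x_0)$ with $\overline B\subset\Omega$, define
$$U_B(x):=\frac1d\int_{\min(|x-x_0|,r)}^r\big(r^ds^{1-d}-s\big)\,\mathrm ds\ \ge0.$$
This function vanishes outside $B$. Away from $x_0$ it is $C^1$ and satisfies $\Delta U_B=\chi_B$ weakly, as one sees in polar coordinates. Since $d\ge2$, we have $U_B(x)\to\infty$ as $x\to x_0$. Fubini's theorem gives
$$\int U_B=\frac1d\int_0^r(r^ds^{1-d}-s)\operatorname{vol}(B_s(x_0))\,\mathrm ds\le r^2\operatorname{vol}(B).\tag{3.1}$$

Let $\mathcal P$ be the convex cone of all finite sums
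$$(m,U)=\sum_ic_i\,(\chi_{B_i},U_{B_i}),\qquad c_i>0,$$
including the empty sum. The balls may overlap. Thus $m,U\ge0$, the function $U$ tends to $\infty$ at finitely many poles, and $\Delta U=m$ away from them.

We first examine truncations of such potentials.

**Lemma 3.1.** Let $(m_n,U_n)\in\mathcal P$ with $\int U_n\to0$, and let $g\in K$. Then $T_n:=\min(g,n,U_n)$ belongs to $K$, and the following hold.

(a) The functional $m_n-\Delta T_n$ annihilates all $z\in H_0^1(\Omega)$ which vanish a.e. on $\{U_n\ge\min(g,n)\}$.

(b) If $\int m_ng$ is bounded, then $T_n\rightharpoonup0$ in $H_0^1(\Omega)$.

(c) If $\int m_ng\to0$, then $T_n\to0$ in $H_0^1(\Omega)$.

*Proof.* The function $\min(n,U_n)$ is Lipschitz with compact support in $\Omega$, so $T_n\in K$. Put $g_n:=\min(g,n)$ and let $z$ be as in (a). We have $\nabla z=0$ a.e. on $\{U_n\ge g_n\}$, and $\nabla T_n=\nabla U_n$ a.e. on the complement. Moreover, $z$ vanishes near the poles of $U_n$. We may therefore integrate by parts:
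$$(T_n,z)=\int\nabla U_n\cdot\nabla z=-\int m_nz.$$
This proves (a). The choice $z=g_n-T_n$ is admissible and yields
$$\|T_n\|^2=(T_n,g_n)+\int m_n(g_n-T_n)\le(T_n,g_n)+\int m_ng.\tag{3.2}$$
Recall that $g_n\to g$ in $H_0^1(\Omega)$. If $\int m_ng$ is bounded, then $T_n$ is bounded in $H_0^1(\Omega)$ by (3.2). Since $0\le T_n\le U_n\to0$ in $L^1(\Omega)$, we obtain (b). Consequently $(T_n,g_n)\to0$, and (3.2) gives (c). ∎

Suitable potentials are obtained by separation.

**Lemma 3.2.** Let $\nu\in H^{-1}(\Omega)$, $h\in K$ and $R>0$ satisfy $\langle\nu,z\rangle\le R$ for all $z\in H_0^1(\Omega)$ with $|z|\le h$. Then, for every $n\in\mathbb N$, there are $(m^1,U^1),(m^2,U^2)\in\mathcal P$ with $\|m^1-m^2-\nu\|\le1/n$ and
$$\int(m^1+m^2)\,h+n\int(U^1+U^2)\le R.\tag{3.3}$$

*Proof.* Let $C\subset H^{-1}(\Omega)$ be the set of differences $m^1-m^2$ arising from pairs which satisfy (3.3). It is convex and contains $0$. If $\nu\notin\overline C$, the Hahn–Banach theorem and a rescaling provide $z\in H_0^1(\Omega)$ with
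$$\langle\nu,z\rangle>R\ge\int mz\qquad\forall m\in C.$$
For every ball $B$ with $\overline B\subset\Omega$, the set $C$ contains $\pm R\chi_B/(\int_Bh+n\int U_B)$. If $r$ is the radius of $B$, (3.1) therefore gives
$$\Big|\int_Bz\Big|\le\int_Bh+nr^2\operatorname{vol}(B).$$
By Lebesgue's differentiation theorem, $|z|\le h$ a.e. This contradicts $\langle\nu,z\rangle>R$. ∎

## 4. Multipliers in $L^p(\Omega)$

The preceding lemmas combine to a sufficient condition for limiting normals.

**Proposition 4.1.** Let $(\bar y,\bar\lambda)\in\mathbb K$ and $(\nu,w)\in H^{-1}(\Omega)\times H_0^1(\Omega)$ with $\langle\bar\lambda,|w|\rangle=0$. Assume that there is $R>0$ such that
$$\langle\nu,z\rangle\le R\qquad\text{for all }n\in\mathbb N\text{ and }z\in H_0^1(\Omega)\text{ with }|z|\le|w|+n\bar y.\tag{4.1}$$
Then $(\nu,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda)$.

*Proof.* Lemma 3.2 with $h=|w|+n\bar y$ provides $(m_n^j,U_n^j)\in\mathcal P$, $j=1,2$, with $m_n^1-m_n^2\to\nu$ in $H^{-1}(\Omega)$. Their sum $(m_n,U_n)\in\mathcal P$ satisfies
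$$\int m_n|w|\le R,\qquad\int m_n\bar y\le\frac Rn,\qquad\int U_n\le\frac Rn.\tag{4.2}$$
We set $f:=\bar y+|w|$ and define the holes by $E_n:=\{U_n\ge\min(f,n)\}$.

**Step 1** (Removing $\bar y$ and $w$ from the holes)**:** For $g\in K$, let
$$S_ng:=(\min(g,n)-U_n)^+=\min(g,n)-\min(g,n,U_n).$$
Put $y_n:=S_n\bar y$ and $w_n:=S_n(w^+)-S_n(w^-)$. These functions vanish on $E_n$, because $\bar y,w^\pm\le f$. By (4.2) and Lemma 3.1 (c) and (b), we have $y_n\to\bar y$ and $w_n\rightharpoonup w$ in $H_0^1(\Omega)$. From $0\le y_n\le\bar y$ and $|w_n|\le|w|$ we get $(y_n,\bar\lambda)\in\mathbb K$ and $\langle\bar\lambda,|w_n|\rangle=0$.

**Step 2** (Moving $\nu$ into the holes)**:** Put $T_n^j:=\min(f,n,U_n^j)$ and
$$\nu_n:=(m_n^1-\Delta T_n^1)-(m_n^2-\Delta T_n^2).$$
Since $\int m_n^jf\le2R$, Lemma 3.1 (b) gives $T_n^j\rightharpoonup0$. Hence $\nu_n\rightharpoonup\nu$ in $H^{-1}(\Omega)$. The sets $\{U_n^j\ge\min(f,n)\}$ are contained in $E_n$. By Lemma 3.1 (a), $\nu_n$ therefore annihilates every $z\in H_0^1(\Omega)$ which vanishes a.e. on $E_n$.

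**Step 3** (Passing to the limit)**:** Lemma 2.1 with $t=1/n$ shows
$$(\nu_n,w_n)\in\widehat{\mathcal N}_{\mathbb K}\big(y_n+\tfrac1n|w_n|,\ \bar\lambda-\tfrac1n\chi_{E_n}\big).$$
The base points converge strongly to $(\bar y,\bar\lambda)$, since $|w_n|$ is bounded in $H_0^1(\Omega)$ and $\chi_{E_n}$ is bounded in $L^2(\Omega)$. ∎

We can now deduce the theorem of Harder and Wachsmuth.

**Theorem 4.2** ([Harder, Wachsmuth, 2017, Theorem 4.9])**.** Suppose that $p\in(1,2)$ and $L^p(\Omega)\hookrightarrow H^{-1}(\Omega)$. For all $(\bar y,\bar\lambda)\in\mathbb K$ and $(\nu,w)\in L^p(\Omega)\times H_0^1(\Omega)$,
$$(\nu,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda)\iff(\nu,w)\in\mathcal N_{\mathbb K}^{\rm weak}(\bar y,\bar\lambda).$$

*Proof.* Due to the embedding, $\nu z$ is integrable and $\langle\nu,z\rangle=\int\nu z$ for all $z\in H_0^1(\Omega)$.

"$\Leftarrow$": By (2.3), $\langle\bar\lambda,|w|\rangle=0$. For $\varphi\in C_c^\infty(\Omega)$, the function $\varphi\bar y$ vanishes on $\mathcal A$, so $\int\nu\bar y\varphi=0$. Thus $\nu\bar y=0$ a.e. Consequently, $|z|\le|w|+n\bar y$ implies $\langle\nu,z\rangle\le\int|\nu w|<\infty$, and Proposition 4.1 applies.

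"$\Rightarrow$": Take sequences as in (2.4) and $\varphi\in C_c^\infty(\Omega)$. For small $|t|$, the pairs $((1+t\varphi)y_n,\lambda_n)$ and $(y_n,(1+t\varphi)\lambda_n)$ belong to $\mathbb K$ by (2.1). The definition of Fréchet normals then gives $\langle\nu_n,\varphi y_n\rangle=\langle\lambda_n,\varphi w_n\rangle=0$. In each pairing, one factor converges strongly and the other weakly, so
$$\langle\nu,\varphi\bar y\rangle=\langle\bar\lambda,\varphi w\rangle=0\qquad\forall\varphi\in C_c^\infty(\Omega).\tag{4.3}$$
By (2.3), $w=0$ q.e. on $\mathcal A_s$. Moreover, $\nu\bar y=0$ a.e., and hence $\int\nu z=0$ whenever $z=0$ q.e. on $\mathcal A$. ∎

## 5. Multipliers in $H^{-1}(\Omega)$

Proposition 4.1 does not require $\nu$ to be a function. We show that its hypotheses are also necessary. For this we use three further known facts, valid for $(y,\lambda)\in\mathbb K$.

First, an a.e. inequality between functions in $H_0^1(\Omega)$ holds q.e. Second, the closure of $\bigcup_{c>0}c(K-y)$ consists of all $v\in H_0^1(\Omega)$ with $v\ge0$ q.e. on $\{y=0\}$. For both, see [Bonnans, Shapiro, 2000, Section 6.4]. Third, by [Wachsmuth, 2015, Lemma 5.2] and [Wachsmuth, 2014, Lemma 3.1],
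$$\begin{gathered}\widehat{\mathcal N}_{\mathbb K}(y,\lambda)=\mathcal K(y,\lambda)^\circ\times\mathcal K(y,\lambda),\\ \mathcal K(y,\lambda):=\{v\in H_0^1(\Omega):v\ge0\text{ q.e. on }\{y=0\},\ v=0\text{ q.e. on }\operatorname{f-supp}(\lambda)\}.\end{gathered}\tag{5.1}$$

**Theorem 5.1.** Let $(\bar y,\bar\lambda)\in\mathbb K$. A pair $(\nu,w)\in H^{-1}(\Omega)\times H_0^1(\Omega)$ belongs to $\mathcal N_{\mathbb K}(\bar y,\bar\lambda)$ if and only if it belongs to $\mathcal N_{\mathbb K}^{\rm weak}(\bar y,\bar\lambda)$ and
$$\sup\{\langle\nu,z\rangle:z\in H_0^1(\Omega),\ |z|\le|w|\}<\infty.\tag{5.2}$$

*Proof.* "$\Leftarrow$": Let $|z|\le|w|+n\bar y$ and put $z':=\max(-|w|,\min(z,|w|))$. Then $|z-z'|\le n\bar y$, so $z-z'$ vanishes q.e. on $\mathcal A$ and $\langle\nu,z\rangle=\langle\nu,z'\rangle$. Thus (5.2) implies (4.1), and Proposition 4.1 applies in view of (2.3).

"$\Rightarrow$": Take sequences as in (2.4), and let $L$ bound $\|\nu_n\|$ and $\|w_n\|$.

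**Step 1** (Weak stationarity)**:** The derivation of (4.3) did not use $\nu\in L^p(\Omega)$, so $w=0$ q.e. on $\mathcal A_s$. If $z\in H_0^1(\Omega)$ and $0\le z\le\bar y$, then $z_n:=\min(z,y_n)\to z$ and $(y_n\pm tz_n,\lambda_n)\in\mathbb K$ for $t\in[0,1]$. Hence $\langle\nu_n,z_n\rangle=0$, and $\langle\nu,z\rangle=0$ in the limit.

Now let $z\in K$ vanish q.e. on $\mathcal A$. Then $-z=\lim r_k$ with $r_k\in c_k(K-\bar y)$, $c_k>0$. We have $0\le r_k^-\le c_k\bar y$ and $r_k^-\to z$, so $\langle\nu,z\rangle=0$. Splitting into positive and negative parts removes the sign restriction on $z$.

**Step 2** (The bound (5.2))**:** Let $|z|\le|w|/2$ and put $z_n:=\max(-|w_n|,\min(z,|w_n|))$. From $|z_n|\le|w_n|$ and (5.1) we get $w_n+z_n\in\mathcal K(y_n,\lambda_n)$. Therefore
$$\langle\nu_n,z_n\rangle\le-\langle\nu_n,w_n\rangle\le L^2.$$
We have $z_n=z$ outside $D_n:=\{|z|>|w_n|\}$, and $z_n=\pm w_n$ at each point of $D_n$. Further, $D_n\subset\{0<|z|<|w-w_n|\}$. Since $w_n\to w$ in $L^2(\Omega)$ by Rellich's theorem, $\operatorname{vol}(D_n)\to0$. It follows that
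$$\|z-z_n\|\le\|\nabla z\|_{L^2(D_n)}+\|w_n\|\le o(1)+L.$$
Hence $\langle\nu,z\rangle=\lim\langle\nu_n,z\rangle\le2L^2$, and the supremum in (5.2) is at most $4L^2$. ∎

**Corollary 5.2.**

(a) The equivalence in Theorem 4.2 holds whenever $\nu=\mu_1-\mu_2$ with non-negative $\mu_1,\mu_2\in H^{-1}(\Omega)$.

(b) For every $w\in H_0^1(\Omega)\setminus\{0\}$ there is $\nu\in H^{-1}(\Omega)$ with $(\nu,w)\notin\mathcal N_{\mathbb K}(0,0)$. In particular,
$$\mathcal N_{\mathbb K}(0,0)\ne\mathcal N_{\mathbb K}^{\rm weak}(0,0)=H^{-1}(\Omega)\times H_0^1(\Omega).$$

*Proof.* (a): The supremum in (5.2) is at most $\langle\mu_1+\mu_2,|w|\rangle$.

(b): The functions $z_k:=w\sin(kx_1)$ satisfy $|z_k|\le|w|$ and
$$\|z_k\|\ge k\|w\cos(kx_1)\|_{L^2(\Omega)}-\|w\|\to\infty,$$
because $\int w^2\cos^2(kx_1)\to\frac12\int w^2>0$. By the uniform boundedness principle, $\langle\nu,z_k\rangle$ is unbounded for some $\nu\in H^{-1}(\Omega)$. This $\nu$ violates (5.2). ∎

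Part (a) includes the surface measure treated separately in [Harder, Wachsmuth, 2017, Example 5.1].

## 6. Conclusion

For bounded open sets in dimension $d\ge2$, the theorem of Harder and Wachsmuth follows from a separation argument and the energy inequality (3.2). The dimension enters only through the pole of $U_B$, and the exponent $p$ only through the integrability of $\nu$ against functions in $H_0^1(\Omega)$. For general $\nu\in H^{-1}(\Omega)$, the bound (5.2) is the only information which the limiting normal cone adds to weak stationarity.
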